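# A Short Convergence Proof for Pi-Sigma Neural Networks with Smoothing Elastic Net Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract:** The batch gradient method with smoothing elastic net regularization trains and prunes pi-sigma neural networks. A theorem of K. S. Mohamed asserts that its error decreases, that its gradient tends to zero, and that its weights converge if they stay in a compact set with finitely many stationary points. This paper proves the theorem from elementary calculus, with no auxiliary lemmas. Monotonicity and weak convergence come from one Taylor expansion in one variable. Strong convergence comes from one observation: the points from which a gradient step can leave a suitably chosen ball lie in a compact set on which the gradient does not vanish. The proof admits a larger learning rate and countably many stationary points. An example shows that one constant in the original proof has to be corrected.

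**Keywords:** Convergence, Batch gradient method, Pi-sigma neural networks, Smoothing elastic net regularization, Exit set

## 1. Introduction

The pi-sigma neural network (PSNN) of Shin and Ghosh [1] applies an activation function to a product of linear forms in the input. The elastic net of Zou and Hastie [2] combines the $L_1$ and $L_2$ penalties. In [3], Mohamed studied the batch gradient method with smoothing elastic net regularization (BGSENR) for PSNNs and gave a theorem on monotonicity, weak convergence and strong convergence. Related results are known for online training of PSNNs [4, 5] and batch training of sigma-pi networks [6], and [7] reviews penalized training. The proof in [3] expands the product twice in several variables, expands the loss and the penalty separately, and sums the resulting inequalities. For strong convergence it quotes a lemma from [8] without proof.

The shortest general route known to us combines the descent lemma [9] with Ostrowski's theorem [10]. The descent lemma needs a Lipschitz bound for the gradient. For networks such a bound is in general only local, and polynomial bounds of this kind are derived in [11]. Ostrowski's theorem says that a bounded sequence in Euclidean space whose steps tend to zero has a connected set of cluster points. Versions of it are proved in [12, Proposition 3.37] and [13], and connectedness is also the tool in the recent analysis [14]. On this route one must show that the steps vanish, that all cluster points are stationary, and that the cluster set is connected.

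The proof below estimates a single scalar second derivative, so it needs no Lipschitz bound for the gradient. It also replaces the study of the cluster set by the fact that a positive continuous function on a compact set is bounded away from zero. This is possible because the weights are the iterates of a continuous map that fixes every stationary point.

The first half of the proof is the classical descent argument confined to one step. That only this segment matters is well known and is made explicit in [15, 16]. The second half is related to the crossing argument behind Ostrowski's theorem and to the capture theorem in [9]. We have not seen it in the form used here, although convergence for a countable stationary set also follows from [10]. The contribution is the simpler proof.

Section 2 describes BGSENR, and Section 3 states the theorem. Section 4 gives an example concerning the learning rate. Section 5 contains the whole proof and does not depend on Section 4. Section 6 concludes.

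## 2. BGSENR

Consider a PSNN with $p$ inputs and $n$ summation units. Its weights are $w=(w_1,\dots,w_n)\in\mathbb R^{np}$, where $w_j=(w_{j1},\dots,w_{jp})$. Its output at $x\in\mathbb R^p$ is $g\big(\prod_{j=1}^n (w_j\cdot x)\big)$, where $g:\mathbb R\to\mathbb R$ is twice differentiable. All norms are Euclidean. For training samples $\{x^l,O^l\}_{l=1}^L\subset\mathbb R^p\times\mathbb R$, put

$$e_l(t)=\tfrac12\,[O^l-g(t)]^2,\qquad \delta_l=e_l',\qquad X=\max_l\|x^l\|.$$

As in [3, 17], the absolute value is smoothed, for a fixed $\gamma>0$, by

$$f(t)=\begin{cases}|t|, & |t|\ge\gamma,\\[2pt] -\dfrac{t^4}{8\gamma^3}+\dfrac{3t^2}{4\gamma}+\dfrac{3\gamma}{8}, & |t|<\gamma.\end{cases}\tag{1}$$

**Remark 1.** *Let $N=3/(2\gamma)$. The function $f$ is positive and twice continuously differentiable, with $f''(t)=N\max\{1-t^2/\gamma^2,\,0\}$. In particular, $0\le f''\le N$ and $|f'|\le1$.*

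For $\lambda_1,\lambda_2\ge0$, the error function is

$$E(w)=\sum_{l=1}^L e_l\Big(\prod_{j=1}^n (w_j\cdot x^l)\Big)+\sum_{j=1}^n\sum_{i=1}^p\big[\lambda_1w_{ji}^2+\lambda_2f(w_{ji})\big].\tag{2}$$

This is Equation (6) of [3], with the penalty written entry by entry. The function $E$ is nonnegative and its gradient $E_w=(E_{w_1},\dots,E_{w_n})$ is continuous. Given any $w^0$ and a learning rate $\eta>0$, BGSENR computes

$$w^{m+1}=T(w^m),\qquad T(w)=w-\eta E_w(w),\qquad m=0,1,2,\dots\tag{3}$$

## 3. Main Results

Following [3], we label the hypotheses as propositions. Here $C_0$ is a positive constant.

**Proposition 1.** *$|\delta_l(t)|\le C_0$ and $|\delta_l'(t)|\le C_0$ for all $l$ and all $t\in\mathbb R$.*

**Proposition 2.** *$|w_j^m\cdot x^l|\le C_0$ for all $j$, $l$ and $m$.*

**Proposition 3.** *The learning rate satisfies $\eta K<1$, where*

$$K=\lambda_1+\tfrac12\lambda_2N+C,\qquad C=\tfrac12LC_0X^2\big[nC_0^{2n-2}+(n-1)C_0^{n-2}\big].\tag{4}$$

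**Proposition 4.** *All $w^m$ lie in a compact set $\Phi$, and $\Phi_0=\{w\in\Phi:E_w(w)=0\}$ is finite or countable.*

**Theorem 1.** *Let $E$ be given by (2), and let $\{w^m\}$ be generated by (3) from any initial value. Under Propositions 1 to 3:*

I. *$E(w^{m+1})\le E(w^m)$ for $m=0,1,2,\dots$*

II. *$E(w^m)$ converges to some $E^*\ge0$.*

III. *$\lim_{m\to\infty}\|E_{w_j}(w^m)\|=0$ for $j=1,\dots,n$.*

*If Proposition 4 holds as well, then:*

IV. *$w^m$ converges to a point $w^*\in\Phi_0$.*

**Remark 2.** Theorem 1 has the same conclusions as the theorem of [3]. Propositions 1, 2 and 4 are weaker than their counterparts there, which also bound $g,g',g''$ and $x^l$ by $C_0$ and require $\Phi_0$ to be finite.

The learning rate condition in [3] is $\eta(\lambda_1+\lambda_2N+C_2+C_3)<1$, where $C_2=LC_0C_2'$ and $C_3=\frac12LC_0C_1$ are defined inside the proof. The constant $C_1$ is not displayed, but Equations (12) and (14) of [3], from which it is derived, give $C_1=n(2C_0)^{2n-2}X^2$. The printed value $C_2'=\frac14(2C_0)^{n-2}X^2$ omits a factor $2(n-1)$, which arises in Equation (15) of [3] from the identity $\sum_{j\ne s}(a_j+a_s)=2(n-1)\sum_ja_j$. With this factor restored,

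$$C_2+C_3=\tfrac12LC_0X^2\big[n(2C_0)^{2n-2}+(n-1)(2C_0)^{n-2}\big]\ge C.$$

Hence the condition of [3] implies Proposition 3.

Even with the printed $C_2'$, we have $C_2+C_3\ge C$ whenever

$$n-1-2^{n-3}\le n(4^{n-1}-1)C_0^n.$$

For $n=1$ and $n\ge5$ the left side is nonpositive. For $n=2,3,4$ the inequality reads $\frac12\le6C_0^2$, $1\le45C_0^3$ and $1\le252C_0^4$, all true when $C_0\ge0.3$. This includes the logistic and hyperbolic tangent activations, for which the hypotheses of [3] force $C_0\ge1$. For $n\in\{2,3,4\}$ and $C_0<0.3$ we make no claim about the uncorrected constant, and the next section shows that the theorem can fail with it.

## 4. Numerical Example

Take $n=2$, $p=L=1$, $C_0=x^1=0.1$ and $O^1=-2$, together with

$$g(t)=\sqrt{4+0.2\sin t}-2,\qquad \gamma=\tfrac12,\qquad \lambda_1=\lambda_2=5\times10^{-5},\qquad 1600<\eta\le1700.$$

Then $e_1(t)=2+0.1\sin t$, so $\delta_1$ and $\delta_1'$ are bounded by $C_0$. The same holds for $g,g',g''$, since the square root exceeds $1.9$. The uncorrected constant gives $\lambda_1+\lambda_2N+C_2+C_3=4.9\times10^{-4}<1/\eta$.

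On the diagonal we have $T(v,v)=(\psi(v),\psi(v))$, where

$$\psi(v)=v-10^{-3}\eta\,\big[v\cos(0.01v^2)+0.1v+0.05f'(v)\big].$$

For $0\le v\le1$,

$$v\ge\psi(v)\ge v-1.7(1.1v+0.05)>-1.$$

As $\psi$ is odd, it maps $[-1,1]$ into itself. Thus Proposition 2 holds whenever $w^0=(v,v)$ with $|v|\le1$. However,

$$\psi'(0)=1-\frac{\eta}{800}<-1,\qquad E(v,v)=E(0,0)+\frac{v^2}{800}+O(v^4).$$

Therefore $E(w^1)>E(w^0)$ for all small $v\ne0$, and a correction of the constant is necessary. For these data, Proposition 3 allows $\eta<1/(6.35\times10^{-4})\approx1575$, which is within 2% of the rates at which monotonicity has just been shown to fail.

## 5. Proofs

**Proof to (I) of Theorem 1.** Fix $m$, put $d=-\eta E_w(w^m)$, and let $h(t)=E(w^m+td)$ for $0\le t\le1$. We claim that $h''\le2K\|d\|^2$.

For a sample $x^l$, let $u_j(t)=(w_j^m+td_j)\cdot x^l$ and $\Theta=u_1\cdots u_n$. Each $u_j$ is affine, with $|u_j'|\le X\|d_j\|$. By Proposition 2, $|u_j|\le C_0$ at $t=0$ and $t=1$, and hence on $[0,1]$. The product rule gives

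$$(\Theta')^2\le C_0^{2n-2}X^2\sum_{j,k}\|d_j\|\|d_k\|,\qquad |\Theta''|\le C_0^{n-2}X^2\sum_{j\ne k}\|d_j\|\|d_k\|.$$

Since $2ab\le a^2+b^2$, the two sums are at most $n\|d\|^2$ and $(n-1)\|d\|^2$, respectively. By Proposition 1 and (4),

$$(e_l\circ\Theta)''=\delta_l'(\Theta)(\Theta')^2+\delta_l(\Theta)\,\Theta''\le\frac{2C}{L}\|d\|^2.$$

By Remark 1, the penalty contributes at most $(2\lambda_1+\lambda_2N)\|d\|^2$ to $h''$. Adding the $L$ samples proves the claim.

Taylor's formula gives $h(1)=h(0)+h'(0)+\frac12h''(\xi)$ for some $\xi\in(0,1)$, and $h'(0)=-\eta\|E_w(w^m)\|^2$. Hence

$$E(w^m)-E(w^{m+1})\ge\eta(1-\eta K)\,\|E_w(w^m)\|^2.\tag{5}$$

The coefficient $\eta(1-\eta K)$ is positive by Proposition 3, which proves (I). ∎

**Proof to (II) and (III) of Theorem 1.** The sequence $E(w^m)$ is nonincreasing and nonnegative, so it has a limit $E^*\ge0$. The left side of (5) therefore tends to zero, and so does $E_w(w^m)$. ∎

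**Proof to (IV) of Theorem 1.** Since $\Phi$ is compact, $\{w^m\}$ has a cluster point $w^*\in\Phi$. Let $r>0$ differ from all the distances $\|z-w^*\|$ with $z\in\Phi_0$. There are at most countably many of these, so $r$ can be taken arbitrarily small. The *exit set*

$$D=\{w\in\Phi:\ \|w-w^*\|\le r\le\|T(w)-w^*\|\}\tag{6}$$

is compact, because $T$ is continuous. It contains no stationary point, since such a point is fixed by $T$ and would lie at distance exactly $r$ from $w^*$. Thus $\|E_w\|$ is bounded away from zero on $D$, and by (III) there is an $M$ such that $w^m\notin D$ for $m\ge M$. In other words,

$$\|w^m-w^*\|\le r\quad\Longrightarrow\quad\|w^{m+1}-w^*\|<r\qquad(m\ge M).$$

As $w^*$ is a cluster point, the left inequality holds for some $m\ge M$, and hence for all later $m$. Since $r$ is arbitrarily small, $w^m\to w^*$. Finally, $E_w(w^*)=0$ by (III) and continuity. ∎

## 6. Conclusions

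The convergence theorem for BGSENR rests on two facts. The second derivative of the error along one step is at most $2K$ times the squared step length, which gives monotonicity and weak convergence. The exit set (6) is compact and contains no stationary point, which gives strong convergence. Neither the lemmas of [3] nor Ostrowski's theorem is used. The theorem is obtained under weaker hypotheses, with an explicit learning rate bound that is nearly sharp in the example of Section 4.

## References

[1]. Y. Shin, J. Ghosh, The pi-sigma network: An efficient higher-order neural network for pattern classification and function approximation, in *Proceedings of the International Joint Conference on Neural Networks*, Seattle, Vol. 1, 1991, pp. 13-18.

[2]. H. Zou, T. Hastie, Regularization and variable selection via the elastic net, *Journal of the Royal Statistical Society: Series B*, 67, 2, 2005, pp. 301-320.

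[3]. K. S. Mohamed, Pruning feedforward polynomial neural with smoothing elastic net regularization, *Sensors & Transducers*, 260, 1, 2023, pp. 14-23.

[4]. Y. Xiong, W. Wu, X. Kang, C. Zhang, Training pi-sigma network by online gradient algorithm with penalty for small weight update, *Neural Computation*, 19, 2007.

[5]. Q. Fan, L. Liu, S. Zhao, Z. Zhang, X. Yang, Z. Xing, X. He, Boundedness and convergence analysis of a pi-sigma neural network based on online gradient method and sparse optimization, *East Asian Journal on Applied Mathematics*, 14, 4, 2024, pp. 769-787.

[6]. C. Zhang, W. Wu, Y. Xiong, Convergence analysis of batch gradient algorithm for three classes of sigma-pi neural networks, *Neural Processing Letters*, 26, 2007.

[7]. J. Wang, G. Yang, S. Liu, J. M. Zurada, Convergence analysis of multilayer feedforward networks trained with penalty terms: A review, *Journal of Applied Computer Science Methods*, 7, 2, 2015.

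[8]. W. Wu, L. Li, J. Yang, Y. Liu, A modified gradient-based neuro-fuzzy learning algorithm and its convergence, *Information Sciences*, 180, 9, 2010, pp. 1630-1642.

[9]. D. P. Bertsekas, Nonlinear Programming, 2nd ed., *Athena Scientific*, 1999.

[10]. A. M. Ostrowski, Solution of Equations and Systems of Equations, 2nd ed., *Academic Press*, 1966.

[11]. S. Mu, D. Klabjan, Convergence guarantees of gradient descent for neural networks via generalized Lipschitz smoothness, *arXiv:2608.11479*, 2026.

[12]. J. Mankau, F. Schuricht, A nonsmooth nonconvex descent algorithm, *arXiv:1910.11199*, 2019.

[13]. V. Patel, A. S. Berahas, Gradient descent in the absence of global Lipschitz continuity of the gradients, *arXiv:2210.02418*, 2022.

[14]. A. Ahmadova, I. Huseynov, Learning from the descent direction: Adaptive gradient descent under one-sided Hölder regularity, *arXiv:2607.22906*, 2026.

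[15]. A. Mishkin, A. Khaled, Y. Wang, A. Defazio, R. M. Gower, Directional smoothness and gradient methods: Convergence and adaptivity, in *Advances in Neural Information Processing Systems*, 2024.

[16]. L. Galli, C. Fox, W. Bartolomaeus, M. Schmidt, H. Rauhut, Flatland: The adventures of gradient descent with large step sizes, *arXiv:2606.06722*, 2026.

[17]. Y. Liu, Z. Li, D. Yang, K. S. Mohamed, J. Wang, W. Wu, Convergence of batch gradient learning algorithm with smoothing $L_{1/2}$ regularization for Sigma–Pi–Sigma neural networks, *Neurocomputing*, 151, 2015, pp. 333-341.
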